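# Sharp complexity bounds under the primal-dual damping hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the convergence theorem of Zuo, Osher and Li for the primal-dual damping algorithm can be improved. For strongly convex $f$, that theorem gives a contraction factor $1-1/T$, where $T$ depends on the third derivative of $h=\frac12\|\nabla f\|^2$. Under the same hypotheses, for large $T$ and in unrestricted dimension, we prove that reducing the gradient by a factor $\varepsilon\le 1/8$ takes $\Theta(T^{4/11}+\log\log(1/\varepsilon))$ oracle calls in the worst case. The lower bound holds for randomized algorithms that see all derivatives at each query. The upper bound is attained by an accelerated Newton method that knows $T$ and the strong convexity constant. More generally, let $f\in\mathcal C^{k+1}$ be convex with a minimizer within a known distance, and let $\nabla^k h$ have a known bound, where $k\ge3$. Then the optimal dimension-free error after $n$ calls has order $n^{-(3k+2)/4}$. For $k\ge4$ our upper bound controls oracle calls only, not computation.

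## 1 Introduction

Convergence rates in convex optimization are usually stated in terms of a bound on some derivative of the objective. Typical examples are accelerated gradient descent (Nesterov, 2004), the cubic Newton method (Nesterov and Polyak, 2006) and the accelerated proximal extragradient method (Monteiro and Svaiter, 2013). For such classes the optimal rates are well understood.

A different kind of hypothesis arises in the primal-dual damping (PDD) algorithm of Zuo, Osher and Li (2023). They apply the method of Chambolle and Pock (2011) to a saddle point form of $\nabla f(x)=0$ and analyze it with the Lyapunov functional
$$\mathcal I(x,p)=h(x)+\tfrac12\|p\|^2,\qquad h(x)=\tfrac12\|\nabla f(x)\|^2 .$$
Their smoothness assumptions therefore concern $h$. Their main theorem states that
$$\mathcal I(x^n,p^n)\le \mathcal I(x^0,p^0)\Big(1-\frac1T\Big)^n,\qquad T=\frac{32\,(\delta+36\max\{L',1\})}{\mu^2}. \tag{1.1}$$
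Here $\mu$ and $L'$ describe a preconditioner, and $\delta$ depends on $\nabla^3h$ and the initial point. With $p^0=0$, this reduces the gradient by a factor $\varepsilon$ in about $2T\log(1/\varepsilon)$ steps.

In this paper, we find the best guarantee that any algorithm can give under these hypotheses.

**Theorem 1.1 (Informal).** *Let the dimension be unrestricted, let the constants of the problem be known, and let an oracle call return the derivatives of $f$ at one point.*

1. *Under the hypotheses of (1.1), for large $T$ and $\varepsilon\le1/8$, the optimal number of calls for reaching $\|\nabla f(x)\|\le\varepsilon\|\nabla f(x^0)\|$ is*
$$\Theta\big(T^{4/11}+\log\log(1/\varepsilon)\big).$$
2. *Fix $k\ge3$. For convex $f\in\mathcal C^{k+1}$ with $\|\nabla^kh\|\le D$ and a minimizer within distance $R$ of $x^0$, the optimal error in function value after $n$ calls is*
$$\Theta\big(\sqrt D\,R^{(k+2)/2}\,n^{-(3k+2)/4}\big).$$

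*The lower bounds allow randomization. Theorem 4.6 gives the precise statement.*

The hard examples in part 1 have $\mu=1$ and $L'=3$. Hence $\delta$ cannot be removed from (1.1), even with time-dependent or adaptive parameters. The matching algorithm is not PDD. It uses Hessians when $k=3$ and a nonconstructive choice of model when $k\ge4$.

Lower bounds for higher-order methods were proved by Arjevani, Shamir and Shiff (2019), who also identified the $\log\log$ term, and by Kornowski and Shamir (2020). Garg et al. (2021) treated randomized methods up to logarithmic factors. Recent refinements include Bai (2026) and arXiv:2612.25554. Optimal algorithms are due to Carmon et al. (2022) and Kovalev and Gasnikov (2022). All these works assume regularity of a derivative of $f$, which does not bound $\nabla^3h$. For instance, $h$ grows quartically on a chain with links $|t|^3$.

Our example keeps the chain structure of Nesterov (2004) and Arjevani et al., with a new link function fitted to the PDD hypotheses. We hide it by a random rotation, as in Woodworth and Srebro (2017). A threshold that grows with $\|x\|$ handles distant queries, in the spirit of the wall function of Bubeck et al. (2019).

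Our work is also related to the fact that $\|\nabla f\|$ determines a smooth convex function that is bounded below, up to a constant (Boulmezaoud, Cieutat and Daniilidis, 2018). Daniilidis and Drusvyatskiy (2023) proved a stability version for function values. Boulmezaoud, Daniilidis and Lê (2026) studied the first-order regularity that $f$ inherits from its slope. We prove two further estimates of this kind, a Hölder bound for the Hessian and a local comparison of gradients. We combine them with Monteiro–Svaiter acceleration and the momentum damping of Carmon et al. (2022).

Section 2 reviews the PDD theorem and reduces its constants to one parameter. Section 3 proves the lower bounds, and Section 4 proves the upper bounds. Section 5 discusses what remains open.

## 2 Primal-dual damping and oracle complexity

In this section, we recall the hypotheses of (1.1) and define the function classes. We then show what a bound on $\nabla^3h$ says about $f$.

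We write $H=\nabla^2f$ and $D_k(f)=\sup_x\|\nabla^kh(x)\|$, with the Euclidean operator norm. Note that
$$\nabla h=H\nabla f,\qquad \nabla^2h=\nabla^3f[\nabla f]+H^2 .$$
The symbols $\lesssim$, $\gtrsim$ and $\Theta$ hide factors that depend only on $k$. Closed balls are denoted by $\mathbb B(x,r)$.

### 2.1 Review of the PDD theorem

Let $f\in\mathcal C^4$ be strongly convex, let $B(x)$ be a preconditioner, and put $C=BH$. With the dual regularization set to $1$, the iteration is
$$p^{n+1}=\frac{p^n+\sigma A\nabla f(x^n)}{1+\sigma A},\qquad x^{n+1}=x^n-\tau C(x^n)\big(p^{n+1}+\omega(p^{n+1}-p^n)\big).$$
Theorem 3.10 of Zuo, Osher and Li uses the parameters
$$\sigma=\tau=\frac8{\mu T},\qquad \gamma=\sigma\omega=\frac1\mu-\sigma,\qquad A=\frac{\mu+L}{2+(\mu+L)\gamma}.$$
It assumes that $0<\mu\le1$ and that, for all $x$,
$$\mu I\preceq HBH\preceq LI,\qquad C^\top(\nabla^2h)\,C\preceq L'I,\qquad \tau D_3(f)\|N(x)\|^3\,\mathcal I(x^0,p^0)^{1/2}\le\delta, \tag{2.1}$$
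where
$$N=\frac1{1+\sigma A}\begin{pmatrix}(\sigma+\gamma)A\,C&(1-\gamma A)C\\-AI&AI\end{pmatrix}.$$
Our proofs use only these hypotheses, not the conclusion (1.1).

### 2.2 Function classes and oracles

Fix $k\ge3$. An instance is a pair $(f,x^0)$ with $f\in\mathcal C^{k+1}(\mathbb R^d)$, in any dimension $d$. We use three classes.

- $\mathcal P(T)$, for $k=3$: $f$ is strongly convex, and (2.1) holds for some $B$, $p^0$ and constants for which the parameter in (1.1) is at most $T$.
- $\mathcal S_k(Q)$: $H\succeq I$, $\|\nabla f(x^0)\|=1$ and $D_k(f)\le Q$.
- $\mathcal F_k(D,R)$: $f$ is convex, $D_k(f)\le D$, and some minimizer lies in $\mathbb B(x^0,R)$.

If $H\succeq mI$ with $m>0$ and $\nabla f(x^0)\neq0$, a rescaling $f(x)\mapsto af(bx)$ puts the instance in $\mathcal S_k(Q)$ with
$$Q=D_k(f)\,\|\nabla f(x^0)\|^{k-2}/m^k. \tag{2.2}$$
Rescaling also preserves the condition
$$\nabla^2h\preceq kH^2, \tag{2.3}$$
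which all our hard examples satisfy.

An oracle call at $x$ returns $f(x),\dots,\nabla^{k+1}f(x)$. An algorithm is given $d$, $x^0$ and the class parameters. On $\mathcal P(T)$ it is also given $m=\inf_x\lambda_{\min}(H(x))$. It makes $n$ adaptive, possibly random, calls and outputs a point $\hat x$. It *succeeds* on a class if it meets the target with probability at least $1/2$ on every instance.

The next proposition shows that $T$ behaves like $8\sqrt Q$.

**Proposition 2.1.** *Let $k=3$.*

*(a) Every instance in $\mathcal P(T)$ has $Q\le T^2/64$ in (2.2), where $m=\inf_x\lambda_{\min}(H(x))$.*

*(b) For $Q>0$, every instance in $\mathcal S_3(Q)$ that satisfies (2.3) lies in $\mathcal P(8\sqrt Q+3456)$, with $B=H^{-2}$, $\mu=L=1$ and $L'=3$.*

*Proof.* (a) We may assume that the parameter in (1.1) equals $T$. Since $N(v,v)=(Cv,0)$, we have $\|N\|\ge\|C\|/\sqrt2$. Since $H^{-1}=C(HBH)^{-1}$, we have $\sup_x\|C\|\ge\mu/m$. Also $\mathcal I(x^0,p^0)^{1/2}\ge\|\nabla f(x^0)\|/\sqrt2$. Hence
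$$\frac{\mu^2T}{32}\ge\delta\ge\frac{\tau\mu^3Q}4=\frac{2\mu^2Q}T .$$

(b) Here $C=H^{-1}$, so the first two conditions in (2.1) hold. Take $p^0=0$ and $\delta=\sqrt Q/4$. Then $\gamma=1-\tau$, $A=1/(2-\tau)$, and
$$N=\frac12\begin{pmatrix}C&C\\-I&I\end{pmatrix},\qquad \|N\|\le\frac1{\sqrt2}.$$
Since $\tau\le1/(4\delta)$, the left side of the third condition is at most $Q/(16\delta)=\delta$. Finally, $T=32(\delta+108)$. ∎

### 2.3 Hessian dynamics

Along the gradient flow, the Hessian solves a Riccati equation driven by $\nabla^2h$. This gives a dimension-free regularity estimate.

**Proposition 2.2.** *If $f\in\mathcal C^4(\mathbb R^d)$ is convex and $D_3(f)\le D$, then*
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le\sqrt{D\|x-y\|}\qquad\text{for all }x,y.$$

*Proof.* Let $x(t)$ and $y(t)$ be the gradient flows from $x$ and $y$. By convexity they exist for all $t\ge0$, and $\|x(t)-y(t)\|\le\|x-y\|$. Put $H_1=H(x(t))$ and $H_2=H(y(t))$. Then $\dot H_1=H_1^2-\nabla^2h(x(t))$, and similarly for $H_2$.

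The function $\Lambda(t)=\lambda_{\max}(H_1-H_2)$ is locally Lipschitz. Let $v$ be a corresponding unit eigenvector. If $\Lambda\ge0$, then
$$\|H_1v\|^2-\|H_2v\|^2=\Lambda\langle v,(H_1+H_2)v\rangle=\Lambda\big(\Lambda+2\langle v,H_2v\rangle\big)\ge\Lambda^2 .$$
Wherever $\Lambda$ is differentiable and nonnegative, we therefore have
$$\dot\Lambda=\langle v,(\dot H_1-\dot H_2)v\rangle\ge\Lambda^2-D\|x-y\| .$$
If $\Lambda(0)>\sqrt{D\|x-y\|}$, then $\Lambda$ blows up in finite time, which is impossible. Exchanging $x$ and $y$ finishes the proof. ∎

For $k=3$, our upper exponent can also be deduced from this proposition and the result of Carmon et al. (2022) for Hölder Hessians. No such reduction is available for large $k$.

**Example 2.1.** Let $f'(x)=x\sqrt{1+x^2}$. Then $h=(x^2+x^4)/2$, so $D_k(f)=0$ for $k\ge5$. Since $f$ is not a polynomial, no Hölder seminorm of any derivative of $f$ is bounded by a multiple of $\sqrt{D_k(f)}$.

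## 3 Lower bound analysis

In this section, we construct the hard functions and estimate the derivatives of $h$. We then show that each oracle call uncovers at most one new direction.

### 3.1 A chain with saturating links

Let $s:[0,b]\to[0,1]$ be the inverse of
$$q\mapsto\int_0^q\big(t(1-t)\big)^{-k/(k+1)}\,dt,$$
where $b<\infty$ is the value of the integral at $q=1$. Extend $s$ by $0$ on the left and by $1$ on the right. Put $\psi(z)=\int_0^zs$ and $W=2(k+1)$. Lemma A.1 shows that $s\in\mathcal C^k(\mathbb R)$ and that
$$s''=\frac k{k+1}(s')^2\Big(\frac1s-\frac1{1-s}\Big)\ \text{ on }(0,b),\qquad zs''(z)\le ks'(z)\ \text{ on }\mathbb R, \tag{3.1}$$
$$z\le Ws(z)^{1/(k+1)}\le W\quad\text{whenever }s(z)\le\tfrac12 . \tag{3.2}$$

Let $u_1,\dots,u_\ell\in\mathbb R^d$ be orthonormal. Write $x_i=\langle u_i,x\rangle$ and $\rho(x)=\sqrt{1+\|x\|^2}$. For $m>0$ and $0\le\eta\le1$, define
$$f(x)=\sum_{i=1}^{\ell-1}\psi(z_i(x))-\frac{x_1}2+\frac m2\|x\|^2,\qquad z_i(x)=x_i-x_{i+1}-\eta\rho(x). \tag{3.3}$$
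Set $q_i=s(z_i)$ for $0<i<\ell$, together with $q_0=\frac12$ and $q_\ell=0$. With $S=\sum_{i=1}^{\ell-1}q_i$, we have
$$\nabla f(x)=\sum_{i=1}^\ell(q_i-q_{i-1})u_i+mx-\eta S\,x/\rho. \tag{3.4}$$
In this section, the constant in $O(\eta)$ may depend on $k,\ell,m$. It does not depend on $x$, $d$ or the frame $(u_i)$.

### 3.2 Derivatives of the Lyapunov functional

**Proposition 3.1.** *If $\eta$ is small enough in terms of $k,\ell,m$, then (3.3) satisfies*
$$H\succeq(m-O(\eta))I\succeq\tfrac m2I,\qquad D_k(f)\lesssim1+m,\qquad \nabla^2h\preceq kH^2 .$$

*Proof.* Note that $\langle x,\nabla z_i\rangle=z_i+\eta/\rho$. Squaring (3.4) therefore gives
$$h(x)=\Phi(z(x))-\frac m2x_1+\frac{m^2}2\|x\|^2+\eta\,\mathcal E(x),$$
where
$$\Phi(z)=\frac12\sum_{i=1}^\ell(q_i-q_{i-1})^2+m\sum_{i=1}^{\ell-1}z_is(z_i),$$
$$\mathcal E=-S\sum_{i=1}^\ell(q_i-q_{i-1})\frac{x_i}\rho+\frac\eta2S^2(1-\rho^{-2})+\frac{mS}\rho .$$

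Each derivative of $\rho$ of positive order is bounded independently of $d$. The functions $1/\rho$, $x_i/\rho$ and $q_i$ are bounded together with their derivatives up to order $k$, and hence so is $\mathcal E$. Since $s'$ has compact support, the derivatives of $\Phi$ of orders $1,\dots,k$ are bounded.

Let $v$ be a unit vector and put $\xi_i=v_i-v_{i+1}$, so that $\|\xi\|\le2$. The chain rule gives
$$\nabla^kh[v^k]=\nabla^k\Phi[\xi^k]+O(\eta),\qquad \nabla^2h[v,v]=\nabla^2\Phi[\xi,\xi]+m^2+O(\eta),$$
$$H=H_0+O(\eta),\qquad H_0=\sum_is'(z_i)(u_i-u_{i+1})(u_i-u_{i+1})^\top+mI .$$
The first claim follows. Each term of $\Phi$ involves at most two adjacent variables, so
$$|\nabla^k\Phi[\xi^k]|\lesssim(1+m)\sum_i|\xi_i|^k\lesssim1+m.$$
This proves the second claim.

For the third claim, put $\varphi_i=s'(z_i)\xi_i$, with $\varphi_0=\varphi_\ell=0$, and let
$$X=\sum_{i=1}^\ell(\varphi_i-\varphi_{i-1})^2,\qquad Y=2m\sum_is'(z_i)\xi_i^2 .$$
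Then $\|H_0v\|^2=X+Y+m^2$, and
$$\nabla^2\Phi[\xi,\xi]=X+Y+\sum_is''(z_i)\xi_i^2(2q_i-q_{i-1}-q_{i+1})+m\sum_iz_is''(z_i)\xi_i^2 .$$
By (3.1), the last term is at most $\frac k2Y$. Again by (3.1), the first sum equals $\frac k{k+1}\big(P(q)+P(1-q)\big)$, where
$$P(q)=\sum_{i:\,\varphi_i\ne0}\frac{\varphi_i^2}{q_i}\,(2q_i-q_{i-1}-q_{i+1}). \tag{3.5}$$
This identity is the reason for our choice of $s$. Picone's inequality (Lemma A.2) gives $P(q)\le X$ and $P(1-q)\le X$. Since $\frac{2k}{k+1}\le\frac k2$ for $k\ge3$, we obtain
$$\nabla^2h[v,v]\le\Big(1+\frac k2\Big)\|Hv\|^2+O(\eta).$$
The error term is absorbed for small $\eta$, because $1+\frac k2<k$ and $\|Hv\|\ge m/2$. ∎

### 3.3 Hiding the chain

Let $x^\circ$ be the minimizer of (3.3) with $\eta=0$, and let $q_i^\circ$ be the corresponding values of $q_i$. The point $x^\circ$ lies in the span of the $u_i$.

**Lemma 3.2.** *We have $x_i^\circ\ge0$ for all $i$, and*
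$$q_i^\circ=m\sum_{j>i}x_j^\circ\quad(0\le i\le\ell),\qquad x_i^\circ-x_{i+1}^\circ\le W(q_i^\circ)^{1/(k+1)}\le W\quad(0<i<\ell).$$

*Proof.* The function $\psi$ is nondecreasing and vanishes on $(-\infty,0]$. So replacing every coordinate by its positive part does not increase the objective, and uniqueness gives $x_i^\circ\ge0$. Summing the optimality conditions from (3.4) gives the formula for $q_i^\circ$. In particular $q_i^\circ\le q_0=\frac12$, so (3.2) applies. ∎

**Lemma 3.3.** *Let $\nu,n\ge1$ with $\nu+n<\ell$, and put $t=\big(\sum_{i>\nu+n}(x_i^\circ)^2\big)^{1/2}$. Let $\eta>0$ be small enough, and then let $d$ be large enough. Fix $u_1,\dots,u_\nu$ and a point $x^0$ in their span. For every algorithm making $n$ calls, there are $u_{\nu+1},\dots,u_\ell$ such that, with probability at least $3/4$,*
$$\|\nabla f(\hat x)\|\ge0.9\,mt,\qquad f(\hat x)-\min f\ge mt^2/8 .$$

*Proof.* We may assume $t>0$. Complete the frame uniformly at random. Let $f^{(j)}$ be (3.3) with the sum restricted to $i<\nu+j$. Run the algorithm, answering its $j$th query $y^j$ with $f^{(j)}$, and call its output $y^{n+1}$.

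The point $y^j$ depends only on the random seed and on $u_1,\dots,u_{\nu+j-1}$. Given these, each $u_i$ with $i\ge\nu+j$ is uniform on the unit sphere of a subspace of dimension at least $d-\ell$. Chebyshev's inequality gives
$$\mathbb P\Big(|y^j_i|>\frac\eta4\rho(y^j)\Big)\le\frac{16}{\eta^2(d-\ell)} .$$
There are at most $\ell^2$ such pairs $(i,j)$. For large $d$, none of these events occurs with probability at least $3/4$. By Fubini's theorem, this remains true for some fixed frame.

When none occurs, $z_i(y^j)<0$ for all $i\ge\nu+j$. Thus $f=f^{(j)}$ near $y^j$, and by induction the simulated run is the true run. Moreover,
$$t\le\|\hat x-x^\circ\|+\frac{\eta\sqrt\ell}4\big(\rho(x^\circ)+\|\hat x-x^\circ\|\big),$$
so $\|\hat x-x^\circ\|\ge t-O(\eta)$. Since $\nabla f(x^\circ)=O(\eta)$, the minimizer $x^*$ of $f$ is within $O(\eta)$ of $x^\circ$. Hence $\|\hat x-x^*\|\ge t-O(\eta)$. Both claims follow from $(m-O(\eta))$-strong convexity. ∎

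**Theorem 3.4.** *Let $k\ge3$ and $n\ge1$, and consider any randomized algorithm making $n$ calls. For each statement below there is an instance satisfying (2.3) on which the stated inequality holds with probability at least $3/4$.*

*(a) The instance lies in $\mathcal S_k(Q)$ with $Q\lesssim n^{(3k+2)/2}$, and $\|\nabla f(\hat x)\|>1/8$.*

*(b) The instance lies in $\mathcal S_k(1)$, and $\|\nabla f(\hat x)\|\ge\exp(-c_k(k+1)^n)$, where $c_k$ depends only on $k$.*

*(c) For any given $D,R>0$, the instance lies in $\mathcal F_k(D,R)$, and*
$$f(\hat x)-\min f\gtrsim\sqrt D\,R^{(k+2)/2}n^{-(3k+2)/4}.$$

*Proof.* (a) Take $\ell=4n$, $\nu=n$ and $m=1/(16Wn^2)$. By Lemma 3.2, $x_i^\circ\le x_{i+2n}^\circ+2nW$ for $i\le2n$. Hence
$$\frac1{2m}=\sum_ix_i^\circ\le2\sum_{i>2n}x_i^\circ+\frac1{4m}.$$
The Cauchy–Schwarz inequality gives $mt\ge1/(8\sqrt{2n})$.

Choose $x^0$ in the span of $u_1,\dots,u_n$, with $x_n^0=0$ and
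$$s(x_i^0-x_{i+1}^0)=\frac{n-i}{2n}\qquad(i<n).$$
By (3.2), $0\le mx_i^0\le1/(16n)$. For $\eta=0$, the nonzero coordinates of the gradient at $x^0$ are $mx_i^0-1/(2n)$ for $i\le n$. Thus $0<\|\nabla f(x^0)\|\le0.6/\sqrt n$ for small $\eta$. Lemma 3.3 now gives
$$\frac{\|\nabla f(\hat x)\|}{\|\nabla f(x^0)\|}\ge\frac{0.9}{0.6\cdot8\sqrt2}>\frac18 .$$
By Proposition 3.1 and (2.2), the rescaled instance has
$$Q\lesssim n^{-(k-2)/2}\,n^{2k}=n^{(3k+2)/2}.$$

(b) Take $\ell=n+2$, $\nu=1$ and $x^0=0$, so that $\|\nabla f(x^0)\|=\frac12$. Then $Q\lesssim(1+m)/m^k$. Fix $m$, depending only on $k$, so that $Q\le1$. By Lemma 3.2, for $0<i<\ell$,
$$q_{i-1}^\circ=q_i^\circ+mx_{i+1}^\circ+m(x_i^\circ-x_{i+1}^\circ)\le(2+mW)(q_i^\circ)^{1/(k+1)} .$$
Iterating from $q_0^\circ=\frac12$ gives $mt=q_{n+1}^\circ\ge\exp(-c_k(k+1)^n)$. Apply Lemma 3.3 and rescale.

(c) Before rescaling, the instance from (a) satisfies
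$$D_k(f)\lesssim1,\qquad \|x^0-x^*\|\le\frac2m\|\nabla f(x^0)\|\lesssim n^{3/2},\qquad f(\hat x)-\min f\ge\frac{(mt)^2}{8m}\gtrsim n.$$
The ratio of the error to $\sqrt D\,R^{(k+2)/2}$ is invariant under rescaling. Here it is $\gtrsim n^{1-3(k+2)/4}=n^{-(3k+2)/4}$. ∎

**Remark 3.5.** In each part, the possible instances are rotations of a single function. The bounds therefore remain valid if the algorithm is told any rotation-invariant quantity, such as the exact strong convexity constant. The proof uses only the locality of the oracle, so it also covers access to $B=H^{-2}$.

## 4 Lyapunov analysis of a matching algorithm

In this section, we show that the lower bounds are attained. Throughout, $f\in\mathcal C^{k+1}$ is convex, has a minimizer $x^*$ with value $f^*$, and satisfies $D_k(f)\le D$.

After a call at $y$, choose any convex $\tilde f\in\mathcal C^{k+1}(\mathbb R^d)$ with $D_k(\tilde f)\le D$ whose derivatives up to order $k$ agree with those of $f$ at $y$. Such a *model* exists, since $f$ is one, and choosing it requires no further calls.

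With $\tilde h=\frac12\|\nabla\tilde f\|^2$, Taylor's theorem gives
$$|h-\tilde h|(x)\le\tfrac D3\|x-y\|^k,\qquad \|\nabla h-\nabla\tilde h\|(x)\le D\|x-y\|^{k-1}.$$
Suppose that $\lambda,r>0$ satisfy
$$10^{k+2}Dr^{k-2}\le\lambda^2. \tag{4.1}$$
Then on $\mathbb B(y,10r)$ we have
$$\big|\,\|\nabla f\|-\|\nabla\tilde f\|\,\big|\le\frac{\lambda r}{10},\qquad \|\nabla h-\nabla\tilde h\|\le\frac{\lambda^2r}{1000}. \tag{4.2}$$

### 4.1 Continuous time comparison

The first bound in (4.2) compares only the lengths of the two gradients. Convexity lets us compare the vectors themselves. The argument is a local, quantitative version of a monotonicity argument used when the slopes agree exactly; see Daniilidis, Salas and Tapia-García (2025, Proposition 3.2).

**Lemma 4.1.** *Assume (4.1), and let $z\in\mathbb B(y,r)$ satisfy $\nabla\tilde f(z)=\lambda(y-z)$. Then $\|\nabla f-\nabla\tilde f\|\le3\lambda r$ on $\mathbb B(z,3r)$.*

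*Proof.* Let $\dot x=-\nabla\tilde f(x)$ with $x(0)\in\mathbb B(z,3r)$. Consider the standard functional
$$t^2\|\nabla\tilde f(x)\|^2+2t\big(\tilde f(x)-\tilde f(z)\big)+\|x-z\|^2 .$$
Its derivative is
$$-2t^2\nabla^2\tilde f[\nabla\tilde f,\nabla\tilde f]+2\big(\tilde f(x)-\tilde f(z)-\langle\nabla\tilde f(x),x-z\rangle\big)\le0 .$$
Since $\tilde f(x)-\tilde f(z)\ge-\lambda r\|x-z\|$, it follows that
$$t^2\|\nabla\tilde f(x(t))\|^2+\big(\|x(t)-z\|-t\lambda r\big)^2\le9r^2+t^2\lambda^2r^2 .$$
Put $t_1=4/\lambda$. For $t\le t_1$ we get $\|x(t)-z\|\le9r$, so (4.2) applies along the trajectory. We also get $\|\nabla\tilde f(x(t_1))\|\le\frac54\lambda r$.

The difference $e(t)=(\nabla f-\nabla\tilde f)(x(t))$ satisfies
$$\dot e=\nabla^2f(x)\,e-(\nabla h-\nabla\tilde h)(x).$$
Since $\nabla^2f\succeq0$, we have $\langle e,\dot e\rangle\ge-\|e\|\lambda^2r/1000$. Therefore
$$\|e(0)\|\le\|e(t_1)\|+\frac{4\lambda r}{1000}\le\Big(2\cdot\frac54+\frac1{10}+\frac4{1000}\Big)\lambda r\le3\lambda r. \qquad∎$$

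### 4.2 Discrete time Lyapunov analysis

We first use the model to carry out an approximate proximal step.

**Lemma 4.2.** *Let $(\lambda_0,r)$ satisfy (4.1), and let $y\in\mathbb R^d$. An absolute constant number of calls suffices to find $\lambda\ge\lambda_0$ and $\bar x,g\in\mathbb R^d$ such that*
$$f(w)\ge f(\bar x)+\langle g,w-y\rangle+\frac{\|g\|^2}{2\lambda}+\Delta\qquad\text{for all }w. \tag{4.3}$$
*Here $\Delta=-\lambda r^2/100$ if $\lambda=\lambda_0$, and $\Delta=\lambda r^2/100$ if $\lambda>\lambda_0$.*

*Proof.* Put $F=f+\frac\lambda2\|\cdot-y\|^2$ and $\tilde F=\tilde f+\frac\lambda2\|\cdot-y\|^2$. The minimizer $z$ of $\tilde F$ is continuous in $\lambda$ and tends to $y$ as $\lambda\to\infty$. Take $\lambda=\lambda_0$ if this gives $\|z-y\|\le r$. Otherwise take $\lambda>\lambda_0$ with $\|z-y\|=r$.

Appendix B uses Lemma 4.1 and a constant number of gradients to find $\bar x,x'$ with
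$$F(w)\ge F(\bar x)+\frac\lambda2\|w-x'\|^2-\frac{\lambda r^2}{200}\qquad\text{for all }w. \tag{4.4}$$
Set $g=\lambda(y-x')$. Expanding the squares gives (4.3) with $\Delta$ replaced by
$$\frac\lambda2\|\bar x-y\|^2-\frac{\lambda r^2}{200}.$$
It remains to prove $\|\bar x-y\|\ge r/5$ when $\lambda>\lambda_0$.

Let $x^\dagger$ minimize $F$, and put $a=\|x^\dagger-y\|$, so that $\|\nabla f(x^\dagger)\|=\lambda a$. If $a\le r$, then (4.2) gives
$$\lambda\|x^\dagger-z\|\le\|\nabla\tilde F(x^\dagger)\|\le2\lambda a+\frac{\lambda r}{10},$$
and hence $r=\|z-y\|\le3a+r/10$. So $a\ge3r/10$ in every case. Taking $w=x^\dagger$ in (4.4) and using strong convexity gives $\|\bar x-x^\dagger\|\le r/10$. Thus $\|\bar x-y\|\ge r/5$. ∎

The outer loop damps its step when $\lambda>\lambda_0$, following Carmon et al. (2022).

> **Algorithm 1 (Halving the error).**
>
> **Require:** $x,v,\Gamma,R$ with $f(x)-f^*\le\Gamma$ and $\|v-x^*\|\le R$.
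>
> Set $\beta=2\Gamma/R^2$, $\lambda_0=\beta/\theta^2$ and $r^2=\frac{25}2\theta^3R^2$. Here $\theta\in(0,1]$ is the largest value for which $(\lambda_0,r)$ satisfies (4.1).
>
> **Repeat** $\lfloor8/\theta\rfloor+1$ times:
> 1. Put $y=(1-\theta)x+\theta v$, and obtain $(\lambda,\bar x,g)$ from Lemma 4.2.
> 2. With $\zeta=\lambda_0/\lambda$, update $x\leftarrow(1-\zeta)x+\zeta\bar x$ and $v\leftarrow v-\zeta\theta g/\beta$.
>
> **Return** the iterate $x$ with the smallest value of $f$.

**Theorem 4.3.** *Algorithm 1 returns a point with $f(x)-f^*\le\Gamma/2$. Its number of calls is*
$$\lesssim1+\big(DR^{k+2}/\Gamma^2\big)^{2/(3k+2)} .$$

*Proof.* Condition (4.1) reads $\theta^{(3k+2)/2}\le c\,\Gamma^2/(DR^{k+2})$, where $c>0$ depends only on $k$. This gives the number of calls.

Consider the Lyapunov functional
$$E=f(x)-f^*+\frac\beta2\|v-x^*\|^2,$$
which is initially at most $2\Gamma$. Write $x^+,v^+,E^+$ for the updated values. Apply (4.3) at $w=(1-\theta)x+\theta x^*$, where $w-y=\theta(x^*-v)$. By convexity,
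$$f(x^+)-f(x)\le\zeta\Big(-\theta\big(f(x)-f^*\big)+\theta\langle g,v-x^*\rangle-\frac{\|g\|^2}{2\lambda}-\Delta\Big).$$
Since $\zeta\theta^2/\beta=1/\lambda$, we also have
$$\frac\beta2\big(\|v^+-x^*\|^2-\|v-x^*\|^2\big)=\zeta\Big(-\theta\langle g,v-x^*\rangle+\frac{\|g\|^2}{2\lambda}\Big).$$
Adding the two gives
$$E^+-E\le-\zeta\theta\big(f(x)-f^*\big)-\zeta\Delta,\qquad \zeta|\Delta|=\frac{\lambda_0r^2}{100}=\frac{\theta\Gamma}4 .$$
If $\lambda>\lambda_0$, then $E$ decreases by at least $\theta\Gamma/4$. The same holds if $\lambda=\lambda_0$ and $f(x)-f^*>\Gamma/2$. Since $E\ge0$, the error cannot exceed $\Gamma/2$ at the start of all $\lfloor8/\theta\rfloor+1$ iterations. ∎

**Lemma 4.4.** *If $\|x-x^*\|\le R$, then one call gives $x^+\in\mathbb B(x,R)$ with $\|\nabla f(x^+)\|\le\sqrt D\,R^{k/2}$.*

*Proof.* Let $x^+$ minimize, over $\mathbb B(x,R)$, the Taylor polynomial of $h$ of degree $k-1$ at $x$. Then $h(x^+)\le h(x^*)+2DR^k/k!\le DR^k/3$. ∎

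**Remark 4.5 (Explicit steps for $k=3$).** Let $\tilde f$ instead be the quadratic Taylor polynomial of $f$ at $y$. Proposition 2.2 gives
$$\|\nabla f(x)-\nabla\tilde f(x)\|\le\tfrac23\sqrt D\,\|x-y\|^{3/2}.$$
In Lemma 4.2, the point $z=y-(H(y)+\lambda I)^{-1}\nabla f(y)$ is then a regularized Newton step, and (4.1) gives $\|\nabla F(z)\|\le\lambda r/300$. Strong convexity yields (4.4) with $\bar x=z$ and $x'=z-\nabla F(z)/\lambda$. Hence (4.3) holds with $g=\nabla f(z)$, and Appendix B is not needed.

Similarly, minimizing $\|\nabla f(x)+H(x)(\cdot-x)\|$ over $\mathbb B(x,R)$ gives Lemma 4.4 with $2D$ in place of $D$. So for $k=3$, values, gradients and Hessians suffice.

### 4.3 Optimal rates

**Theorem 4.6 (Restatement of Theorem 1.1).** *Fix $k\ge3$ and $0<\varepsilon\le1/8$. In the dimension-free oracle model of Section 2.2, the following hold.*

*(a) For $Q\ge1$, the least number of calls that succeeds in reaching $\|\nabla f(\hat x)\|\le\varepsilon$ on $\mathcal S_k(Q)$ is*
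$$\Theta\big(Q^{2/(3k+2)}+\log\log(1/\varepsilon)\big).$$

*(b) For $T\ge3464$, the least number of calls that succeeds in reaching $\|\nabla f(\hat x)\|\le\varepsilon\|\nabla f(x^0)\|$ on $\mathcal P(T)$ is*
$$\Theta\big(T^{4/11}+\log\log(1/\varepsilon)\big).$$
*The lower bound already holds with $\mu=L=1$ and $L'=3$.*

*(c) For $D,R>0$ and $n\ge1$, the best guarantee for $f(\hat x)-f^*$ after $n$ calls on $\mathcal F_k(D,R)$ is*
$$\Theta\big(\sqrt D\,R^{(k+2)/2}n^{-(3k+2)/4}\big).$$

*The upper bounds are deterministic, and the lower bounds allow randomization.*

*Proof.* (a) At least one call is necessary. If $n\ge1$ calls suffice, then parts (a) and (b) of Theorem 3.4 give $Q\lesssim n^{(3k+2)/2}$ and $\log\log(1/\varepsilon)\lesssim n$.

For the upper bound, put $D=Q$, $R_j^2=2^{-j}$ and $\Gamma_j=R_j^2/2$. Strong convexity gives $f(x^0)-f^*\le\Gamma_0$. It also shows that error at most $\Gamma_j$ implies distance at most $R_j$ from $x^*$. Run Algorithm 1 with $v=x$ for $j=0,1,\dots$, as long as $4QR_j^{k-2}>1$. Stage $j$ takes $\lesssim(4QR_j^{k-2})^{2/(3k+2)}$ calls. These costs decrease geometrically and sum to $\lesssim Q^{2/(3k+2)}$.

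We now have a distance bound $R\le1$ with $\chi=QR^{k-2}\le1/4$. One application of Lemma 4.4 bounds both the gradient norm and the distance to $x^*$ by $R\sqrt\chi$. It therefore replaces $\chi$ by $\chi^{k/2}$. After $i$ applications, the gradient norm is at most $2^{-(k/2)^{i-1}}$.

(b) For the upper bound, read $\|\nabla f(x^0)\|$, rescale, and combine Proposition 2.1(a) with part (a). For the lower bound, take $Q=\big((T-3456)/8\big)^2$, so that $Q\ge1$ and $Q\gtrsim T^2$. The hard instances satisfy (2.3), so Proposition 2.1(b) and Remark 3.5 apply.

(c) The lower bound is Theorem 3.4(c). For the upper bound, Lemma 4.4 and convexity give error at most $\Gamma_0=2\sqrt D\,R^{(k+2)/2}$ after one call. Run Algorithm 1 with $\Gamma_j=2^{-j}\Gamma_0$, keeping $R$ fixed and resetting $v=x^0$ at each stage. By Theorem 4.3, the error $\Gamma_j$ is reached after $\lesssim2^{4j/(3k+2)}$ calls. ∎

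## 5 Discussion

Under the hypotheses of the PDD theorem, the count $T\log(1/\varepsilon)$ can be lowered to $T^{4/11}+\log\log(1/\varepsilon)$, and no dimension-free guarantee does better. The exponents have a simple interpretation. The known optimal rate for convex functions of Hölder smoothness order $a\ge2$ is $n^{-(3a-2)/2}$ (see Carmon et al., 2022, Table 1). Our rate is this one with $a=(k+2)/2$. For oracle complexity, $k$ derivatives of $\|\nabla f\|^2$ are thus worth exactly $(k+2)/2$ derivatives of $f$, although Example 2.1 rules out the corresponding regularity estimate for $k\ge5$.

Several questions remain. We do not know whether the PDD iteration itself attains the exponent $4/11$ with suitable time-dependent parameters. For $k\ge4$ we have no efficient way to construct the model $\tilde f$. Our examples require large dimension, and we have not determined the complexity in fixed dimension or when $L'$ is close to $\mu^2$.

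## References

- Y. Arjevani, O. Shamir and R. Shiff (2019). Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.* 178, 327–360.
- C. S. Bai (2026). Tight lower bounds under matched high-order Hölder smoothness and uniform convexity. arXiv:2611.05527.
- T. Boulmezaoud, P. Cieutat and A. Daniilidis (2018). Gradient flows, second-order gradient systems and convexity. *SIAM J. Optim.* 28, 2049–2066.
- T. Boulmezaoud, A. Daniilidis and T. M. Lê (2026). A convexity criterion via the De Giorgi slope. arXiv:2606.01154.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford (2019). Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.
- Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford (2022). Optimal and adaptive Monteiro–Svaiter acceleration. arXiv:2205.15371.
- A. Chambolle and T. Pock (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 120–145.
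- A. Daniilidis and D. Drusvyatskiy (2023). The slope robustly determines convex functions. arXiv:2303.16277.
- A. Daniilidis, D. Salas and S. Tapia-García (2025). Determination of (unbounded) convex functions via Crandall–Pazy directions. arXiv:2504.07259.
- A. Garg, R. Kothari, P. Netrapalli and S. Sherif (2021). Near-optimal lower bounds for convex optimization for all orders of smoothness. arXiv:2112.01118.
- G. Kornowski and O. Shamir (2020). High-order oracle complexity of smooth and strongly convex optimization. arXiv:2010.06642.
- D. Kovalev and A. Gasnikov (2022). The first optimal acceleration of high-order methods in smooth convex optimization. *NeurIPS*.
- R. Monteiro and B. Svaiter (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23, 1092–1125.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
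- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Y. Nesterov and B. Polyak (2006). Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 177–205.
- *Optimal oracle complexity of superfast convex methods* (2026). arXiv:2612.25554.
- B. Woodworth and N. Srebro (2017). Lower bound for randomized first order convex optimization. arXiv:1709.03594.
- X. Zuo, S. Osher and W. Li (2023). Primal-dual damping algorithms for optimization. arXiv:2304.14574.

## Appendix A Scalar lemmas

**Lemma A.1.** *The function $s$ belongs to $\mathcal C^k(\mathbb R)$ and satisfies (3.1) and (3.2).*

*Proof.* On $(0,b)$ we have $s'=(s(1-s))^{k/(k+1)}$. By induction, for $j\ge1$,
$$s^{(j)}=\big(s(1-s)\big)^{1-j/(k+1)}\pi_j(s),$$
where $\pi_j$ is a polynomial. For $j\le k$ this tends to zero at both endpoints, so $s\in\mathcal C^k(\mathbb R)$. Differentiating $s'$ gives the identity in (3.1).

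The defining integral gives, for $0<z<b$,
$$z\le(k+1)\,s^{1/(k+1)}(1-s)^{-k/(k+1)}.$$
This proves (3.2), which is trivial for $z\le0$. For $0<s\le\frac12$ it also gives
$$\frac{zs''}{s'}=z\cdot\frac k{k+1}\cdot\frac{1-2s}{(s(1-s))^{1/(k+1)}}\le k\,\frac{1-2s}{1-s}\le k .$$
For $\frac12<s<1$ we have $zs''<0$. Outside $(0,b)$, both $s'$ and $s''$ vanish. ∎

**Lemma A.2 (Discrete Picone inequality).** *Let $q_0,\dots,q_\ell\ge0$ and $\varphi_0=\varphi_\ell=0$. Suppose that $q_i>0$ whenever $\varphi_i\ne0$. Then the sum (3.5) satisfies $P(q)\le\sum_{i=1}^\ell(\varphi_i-\varphi_{i-1})^2$.*

*Proof.* Put $a_i=\varphi_i^2/q_i$ if $\varphi_i\neq0$, and $a_i=0$ otherwise. Summation by parts gives
$$P(q)=\sum_{i=1}^\ell(q_i-q_{i-1})(a_i-a_{i-1})=\sum_{i=1}^\ell\big(\varphi_i^2+\varphi_{i-1}^2-a_iq_{i-1}-a_{i-1}q_i\big).$$
By the arithmetic-geometric mean inequality, $a_iq_{i-1}+a_{i-1}q_i\ge2|\varphi_i\varphi_{i-1}|$. ∎

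## Appendix B Proof of inequality (4.4)

We run mirror descent (Nemirovski and Yudin, 1983) on $F$, with $\tilde F$ as the mirror map. Let $\alpha=10^{-4}$, $J=\alpha^{-2}$ and $e^0=0$. For $0\le j<J$, define $w^j$ and $e^{j+1}$ by
$$\nabla\tilde F(w^j)=-e^j,\qquad e^{j+1}=e^j+\alpha\nabla F(w^j)=(1-\alpha)e^j+\alpha(\nabla f-\nabla\tilde f)(w^j).$$
If $\|e^j\|\le3\lambda r$, then strong convexity of $\tilde F$ gives $\|w^j-z\|\le3r$. Lemma 4.1 then gives $\|e^{j+1}\|\le3\lambda r$ and $\|\nabla F(w^j)\|\le6\lambda r$. By induction these bounds hold for all $j$.

Consider the conjugate function
$$\Psi(e)=\max_w\big\{\tilde F(z)-\tilde F(w)-\langle e,w-z\rangle\big\}.$$
It is nonnegative, vanishes at $0$, and has a $1/\lambda$-Lipschitz gradient with $\nabla\Psi(e^j)=z-w^j$. Hence
$$0\le\Psi(e^J)\le\sum_{j<J}\big(-\alpha\langle\nabla F(w^j),w^j-z\rangle+18\alpha^2\lambda r^2\big).$$
So the average of $\langle\nabla F(w^j),w^j-z\rangle$ is at most $18\alpha\lambda r^2$.

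Let $\bar x$ be the average of the $w^j$, and let $\bar g$ be the average of the $\nabla F(w^j)$. Then $\|\bar x-z\|\le3r$, and $\bar g=\alpha e^J$ has norm at most $3\alpha\lambda r$. Average the strong convexity inequalities for $F$ at the points $w^j$ and apply Jensen's inequality. For every $w$ this gives
$$
\begin{aligned}
F(w)&\ge F(\bar x)+\langle\bar g,w-z\rangle+\frac\lambda2\|w-\bar x\|^2-18\alpha\lambda r^2\\
&\ge F(\bar x)+\langle\bar g,w-\bar x\rangle+\frac\lambda2\|w-\bar x\|^2-27\alpha\lambda r^2\\
&\ge F(\bar x)+\frac\lambda2\|w-x'\|^2-28\alpha\lambda r^2,
\end{aligned}
$$
where $x'=\bar x-\bar g/\lambda$. Since $28\alpha\le1/200$, inequality (4.4) follows. ∎
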